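# Regret Minimization in Self-Play with Variable Stage Duration: The Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ players who repeat a finite game in which the duration of a stage depends on the actions chosen, and who value reward per unit time. Mannor and Shimkin showed that in such games regret cannot always be eliminated against an arbitrary opponent. We ask how fast it can be eliminated in self-play, when all players follow a prescribed uncoupled rule and observe each other's actions. Fix $N\ge2$, allow $m$ actions per player, and take the worst case over real rewards in $[0,1]$ and durations in $[1,2]$. If the number of stages $n$ is known, expected regret $O((\log m/n)^{1/(N+3)})$ can be secured. We determine the price of not knowing $n$ in two regimes. First, among bounds on expected regret that are independent of $m$ and valid from stage $(\log m)^3$ on, the order $1/(\log n\cdot\log\log n\cdot\log\log\log n\cdots)$ is attainable and no smaller order is. Second, Hannan's rate $Kn^{-1/2}$ can be restored at all stages if $K$ may depend on $m$. For two players $K$ can be polynomial in $m$. For three or more, the best $K$ is doubly exponential: it lies between $2^{2^{\Omega(m)}}$ and $2^{2^{\mathrm{poly}(m)}}$.

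**JEL Classification:** C73; C72; D83.

**Keywords:** no-regret strategies, variable duration games, self-play, uncoupled dynamics, doubling trick, communication complexity.

## 1 Introduction

Suppose that several players meet repeatedly, each knowing only his own rewards. A player's regret is the amount by which his best fixed action would have improved on his actual performance. Can the players make all their regrets small, and how long will this take?

For ordinary repeated games, Hannan (1957) gave a strong answer. Each player can eliminate his regret alone, whatever the others do. With $m$ actions, regret of order $\sqrt{\log m/n}$ can be secured after $n$ stages (see Cesa-Bianchi and Lugosi, 2006). When all players do so, the empirical distribution of play approaches the set of coarse correlated equilibria (Moulin and Vial, 1978). The horizon $n$ need not be known, since restarting at stages $1,2,4,\dots$ costs only a constant factor. Harvey et al. (2020) found the exact cost of an unknown horizon for two actions. With feedback on expected payoffs, self-play even permits regret of order $1/n$ (Liu et al., 2026).

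Mannor and Shimkin (2008) let the duration of each stage depend on the actions and measured performance by reward per unit time. They showed that Hannan's theorem then fails, and they obtained weaker guarantees through approachability and calibration. Bernstein and Shimkin (2015) and Mannor et al. (2014) developed such relaxed goals further. All these results concern an arbitrary opponent. They leave open whether the other half of the classical theory survives: whether players who all follow a suitable rule can eliminate the original, unrelaxed regret.

We show that they can, but that knowledge of the horizon becomes decisive. Throughout, the number of players is fixed, rewards lie in $[0,1]$, durations lie in $[1,2]$, and actions are publicly observed. Rules are uncoupled in the sense of Hart and Mas-Colell (2003), and guarantees must hold for all games with at most $m$ actions per player. With a known horizon, expected regret decays polynomially in $n$, with logarithmic dependence on $m$. Without one, we prove the following.

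1. **Bounds independent of $m$.** There is a rule whose expected regret, from stage $(\log m)^3$ on, is
$$O\Big(\frac1{\log n\cdot\log\log n\cdot\log\log\log n\cdots}\Big).$$
No bound of smaller order is possible, even for two players and even if it is required only from stage $\sqrt m$ on (Theorem 4.1 and Corollary 4.4).

2. **Bounds polynomial in $n$.** There is a deterministic rule with regret at most $K/\sqrt n$ at every stage, where $K$ depends on $m$. For two players $K$ can be polynomial in $m$. For three or more, a doubly exponential $K$ is both sufficient and necessary. It remains necessary for expected regret $Kn^{-c}$, for any fixed $c\in(0,1/2]$ (Theorem 5.1).

The second lower bound uses rewards specified to very high precision. If one reward parameter must instead be estimated from noisy signals, a stronger conclusion holds: for each $c>0$ there is a game size at which no constant $K$ suffices (Proposition 5.5).

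The cause is that the set of no-regret distributions is no longer convex. Players who have settled on an approximate solution may later discover that all accurate solutions lie elsewhere. Since regret is computed from the whole history, they cannot simply switch. The empirical distribution must travel to the new solution, and it may have to pass through regions of high regret or along a very long narrow path.

We derive lower bounds on time from lower bounds on communication, following Conitzer and Sandholm (2004) and Hart and Mansour (2010). Those papers, and Babichenko and Rubinstein (2022), bound the cost of reaching an exact equilibrium or one of prescribed accuracy. Here any prescribed accuracy is cheap, and the cost lies in serving all accuracies with one rule. Vieille (1992) studied the benefit of a known horizon for approaching non-convex sets against an adversary. In our setting there is no adversary.

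Section 2 presents the model, and Section 3 treats a known horizon. Sections 4 and 5 prove the two main results. Section 6 discusses arbitrary opponents and stochastic games.

## 2 Model Formulation

There are $N\ge2$ players. Player $p$ has an action set $A_p$ with $2\le|A_p|\le m$, and $A=\prod_pA_p$. A game consists of rewards $r_p:A\to[0,1]$ and a duration $\tau:A\to[1,2]$. Let $\mathcal G(N,m)$ be the class of these games. We regard $N$ as fixed. The letter $C$ and asymptotic notation may hide dependence on $N$, and in Section 5 also on the exponent $c$. Logarithms are natural unless a base is shown.

Extend $r_p$ and $\tau$ linearly to distributions $\mu\in\Delta(A)$, and put $\rho_p(\mu)=r_p(\mu)/\tau(\mu)$. Let $(i,\mu_{-p})$ be the distribution obtained by replacing the action of $p$ with $i$. The *regret* of $\mu$ is
$$R(\mu)=\max_{p}\max_{i\in A_p}\big[\rho_p(i,\mu_{-p})-\rho_p(\mu)\big]^+ .$$
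Let $\mu_n$ be the empirical distribution of the first $n$ action profiles, and let $R_n=R(\mu_n)$. This is the positive part of the regret defined by Mannor and Shimkin (2008), maximized over the players.

**Definition 2.1 (Uncoupled rules)** *A rule assigns to each player $p$ a behavior strategy in the repeated game with publicly observed actions. The strategy may depend on the action sets, on $\tau$ and on $r_p$, but not on the other rewards. A rule with known horizon may also depend on the stage $n$ at which regret is evaluated. Otherwise the rule is horizon-free.*

As in fractional programming (Dinkelbach, 1967), it is useful to charge for time at a price $\lambda$. Put $u_p^\lambda=r_p-\lambda\tau$ and
$$G_p(\mu,\lambda)=\max_iu_p^\lambda(i,\mu_{-p})-u_p^\lambda(\mu).$$
We identify a mixed profile $\sigma\in\Sigma=\prod_p\Delta(A_p)$ with its product distribution, and call it an *equilibrium* if $R(\sigma)=0$.

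**Lemma 2.1 (Basic properties of $R$)**

(i) $|R(\mu)-R(\mu')|\le2\|\mu-\mu'\|_1$. Changing all rewards by at most $\delta$ changes $R$ by at most $2\delta$.

(ii) $G_p$ is convex in $\mu$ and 1-Lipschitz in $\lambda$, and $R(\mu)\le\max_pG_p(\mu,\rho_p(\mu))^+$.

(iii) The equilibria are the fixed points of a map $\Sigma\to\Sigma$ that is jointly continuous in $\sigma$ and the rewards. In particular, an equilibrium exists.

(iv) Rewards in $[-B,B]$ are brought into $[0,1]$ by $r_p\mapsto(r_p+B\tau)/(3B)$. This divides $R$ by $3B$.

**Proof:** Part (i) follows from $|r/\tau-r'/\tau'|\le|r-r'|+|\tau-\tau'|$. In (ii), $G_p$ is a maximum of functions that are linear in $\mu$ and have slope in $[-1,1]$ in $\lambda$. At $\lambda=\rho_p(\mu)$, the $i$-th function equals $\tau(i,\mu_{-p})[\rho_p(i,\mu_{-p})-\rho_p(\mu)]$.

For (iii), let $\gamma_{pi}=[\rho_p(i,\sigma_{-p})-\rho_p(\sigma)]^+$ and use Nash's map $\sigma_p(i)\mapsto(\sigma_p(i)+\gamma_{pi})/(1+\sum_j\gamma_{pj})$. The rate $\rho_p(\sigma)$ is a weighted average of the rates of the actions in the support of $\sigma_p$, so one of these actions has $\gamma_{pi}=0$. At a fixed point this forces $\sum_j\gamma_{pj}=0$. The converse and part (iv) are immediate. □

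We use three simple facts about rules.

- Each player can announce one bit per stage through his action.
- The players can *play* a commonly known distribution $\mu$, by always choosing the profile whose count is furthest behind its share. After $t$ stages the vector of counts is within $\ell_1$-distance $2|\operatorname{supp}\mu|$ of $t\mu$.
- Suppose that two parties hold private inputs, $\tau$ is public, and each reward function depends on at most one input. Then they can simulate $n$ stages of any rule with $O(n\log m)$ bits of communication.

Whenever the players select an object on the basis of public information, they use a convention fixed in advance.

**Example 2.1 (Non-convexity).** Player 1 chooses the duration $\tau\in\{1,2\}$, and player 2 chooses $\theta\in\{0,1\}$. Before normalization, the rewards are
$$r_1=\theta\tau+2\theta-1,\qquad r_2=(3/2-\tau)\theta .$$
Both $(\tau,\theta)=(1,1)$ and $(2,0)$ are equilibria. Under their equal mixture, player 1 earns at rate $1/3$, while either fixed action would earn $1/2$.

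## 3 Self-Play with a Known Horizon

We first show that any prescribed accuracy can be reached quickly. The players solve an ordinary game for each price vector in a grid, and then look for a mixture of the solutions whose reward rates agree with the prices.

**Lemma 3.1** *For every $\delta\in(0,1]$ there is an uncoupled procedure that stops after $T_0$ stages, where $\mathbb ET_0\le C\delta^{-(N+2)}\log m$. It produces a commonly known $\mu$ with $R(\mu)\le3\delta$ and $|\operatorname{supp}\mu|\le T_0$.*

**Proof:** Let $\Lambda=(\delta\mathbb Z\cap[0,1])^N$. For each $\lambda\in\Lambda$, the players run exponential weights on the payoffs $u_p^{\lambda_p}$ for $C\delta^{-2}\log m$ stages. By the standard regret bound (Cesa-Bianchi and Lugosi, 2006, Chapter 4), with probability at least $1/2$ the empirical distribution $\mu^\lambda$ of these stages satisfies $G_p(\mu^\lambda,\lambda_p)\le\delta$ for all $p$. Each player announces whether his inequality holds, and the run is repeated until all do. Player $p$ then announces a number $\hat r_p^\lambda\in[0,1]$ within $\delta$ of $r_p(\mu^\lambda)$. This takes the stated expected time.

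For $\alpha\in\Delta(\Lambda)$ put
$$\hat\rho_p(\alpha)=\frac{\sum_\lambda\alpha_\lambda\hat r_p^\lambda}{\sum_\lambda\alpha_\lambda\tau(\mu^\lambda)}\in[0,1].$$
Map $\alpha$ to the set of distributions on $\{\lambda\in\Lambda:\|\lambda-\hat\rho(\alpha)\|_\infty\le\delta\}$. This correspondence is commonly known, and has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\alpha$.

Let $\mu=\sum_\lambda\alpha_\lambda\mu^\lambda$. Every $\lambda$ in the support of $\alpha$ satisfies $|\lambda_p-\rho_p(\mu)|\le2\delta$ for all $p$. Lemma 2.1(ii) gives $R(\mu)\le3\delta$. □

Suppose that the procedure starts after $n'$ arbitrary stages and that its output is played thereafter. By Lemma 2.1(i), for all $n\ge n'$,
$$\mathbb ER_n\le3\delta+C\,\frac{n'+\delta^{-(N+2)}\log m}{n}.\tag{3.1}$$

**Proposition 3.2** *With a known horizon $n\ge2$, some rule satisfies, in every game of $\mathcal G(N,m)$,*
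$$\mathbb ER_n\le C\min\Big\{\Big(\frac{\log m}n\Big)^{1/(N+3)},\ \frac{m^N\log n}{n}\Big\}.$$

**Proof:** For the first bound, take $n'=0$ in (3.1) and optimize over $\delta$. For the second, the players announce their rewards to precision $1/n$ and play an equilibrium of the announced game. □

## 4 Horizon-Free Bounds Independent of the Number of Actions

In this section we determine the best horizon-free rate that does not depend on $m$. Define $S(t)=t$ on $[0,1]$ and $S(t)=1+S(\log t)$ for $t>1$. Put
$$\mathcal L(n)=\frac1{S'(\log n)}=\log n\cdot\log\log n\cdot\log\log\log n\cdots,$$
where the product runs over the iterated logarithms that exceed 1. Such products are familiar from unbounded search (Bentley and Yao, 1976).

The derivative $S'$ is nonincreasing, and $tS'(t)=S'(\log t)\to0$. We also need
$$S'(t)\le(s/t)^2S'(s)\qquad(1\le t\le s).\tag{4.1}$$
To see this, differentiate $-\log S'(t)$. The result is $1/t$ plus at most $\log t$ further terms, each at most $1/(t\log t)$, so it is at most $2/t$. In particular, $\log n\le\mathcal L(n)\le(\log n)^2$ for $n\ge3$.

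### 4.1 Random Restarts

By Example 2.1, a restart may cause a temporary burst of constant regret. We therefore restart very rarely, and at random times.

**Theorem 4.1** *There is a horizon-free rule such that $\mathbb ER_n\le C/\mathcal L(n)$ for every game in $\mathcal G(N,m)$ and every $n\ge(\log m)^3$.*

**Proof:** Player 1 draws $U$ uniformly from $[0,1/2]$. The stages $2^j$ are reserved for him to announce restarts. He announces one at $n_0$, the first such stage that is at least $(\log m)^2$. At a later stage $2^j$ he announces one exactly when the interval
$$\big(S(\log2^{j-1}),\,S(\log2^j)\big]$$
meets $U+\frac12\mathbb Z$. By (4.1), this has probability at most $C/\mathcal L(2^j)$.

After a restart at stage $n'$, the players run Lemma 3.1 with $\delta=(n')^{-a}$, where $a=1/(2N+4)$, and then play its output. Note that $\delta^{-(N+2)}\log m\le n'$.

We may assume that $n$ is large, so that $n_0\le2n^{2/3}\le n$. Let $n'$ be the last restart up to stage $n$. Counting the reserved stages in (3.1) gives
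$$\mathbb E(R_n\mid U)\le3(n')^{-a}+C(n'+\log n)/n.\tag{4.2}$$
For the second term, split the following sum at $\sqrt n$ and use (4.1):
$$\mathbb En'\le n_0+C\sum_{2^j\le n}\frac{2^j}{\mathcal L(2^j)}\le\frac{Cn}{\mathcal L(n)}.$$

For the first term, the absence of a later restart implies
$$S(\log(n/2))\le S(\log n')+1/2.\tag{4.3}$$
Put $t=\log\log n$. The left side of (4.3) is $S(t)+1-o(1)$. If $(n')^a<(\log n)^2$, then $S(\log n')\le S(2t/a)=S(t)+o(1)$, because $tS'(t)\to0$. This contradicts (4.3). Hence $(n')^{-a}\le(\log n)^{-2}\le1/\mathcal L(n)$, and the result follows from (4.2). □

### 4.2 A Game with a Hidden Barrier

We next attach a search problem to Example 2.1. Its solution decides which of the two equilibria survives at high accuracy. Set disjointness was used to hide accurate correlated equilibria of ordinary games by Ganor and Karthik (2018). The new feature here is a barrier of constant regret between the wrong choice and the right one.

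Let $\Omega=\{\pm1,\dots,\pm k\}$, and let $X,Y$ be proper subsets of $\Omega$. Player 1 chooses $(\tau,i)\in\{1,2\}\times\Omega$, where $\tau$ is the duration. Player 2 chooses $(\theta,j)\in\{0,1\}\times\Omega$. The rewards are
$$r_1=\theta\tau+g,\qquad g=2\theta-1+4\operatorname{sgn}(j)1\{j\in X\}+1\{i=j\}-1\{i\in X\},$$
$$r_2=(3/2-\tau)\theta-1\{i=j\}-1\{j\notin Y\}.$$
Thus $r_1$ depends only on $X$, and $r_2$ only on $Y$. Both lie in $[-8,8]$, so normalization divides regret by 24.

A bar denotes expectation under $\mu$. Both of our lower bounds use the function
$$D(t,\bar\tau)=\max_{s\in\{1,2\}}t\,(\bar\tau/s-1)=t^+(\bar\tau-1)+t^-(1-\bar\tau/2)\ge0.$$

**Lemma 4.2** *Suppose that $X\cap Y=\{j^*\}$. Put $z(\mu)=\bar\tau-1$ if $j^*>0$, and $z(\mu)=2-\bar\tau$ if $j^*<0$. Let $\epsilon$ be the regret of $\mu$ before normalization.*

*(i) If $0.1\le z(\mu)\le0.4$, then $\epsilon>1/200$.*

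*(ii) If $\epsilon\le1/(200k)$, then $z(\mu)<0.1$.*

**Proof:** Let $\nu$ be the law of $j$ under $\mu$. Put $b=\max_{i\notin X}\nu(i)$ and $V=\operatorname{Cov}(\theta,\tau)$. The largest mean of $g$ that a fixed $i$ can achieve is
$$t=2\bar\theta-1+4\,\mathbb E[\operatorname{sgn}(j)1\{j\in X\}]+b.$$
With this $i$ and duration $s$, player 1 earns at rate $\bar\theta+t/s$. His actual rate is $\bar\theta+(V+\bar g)/\bar\tau$. Multiplying the difference by $\bar\tau\le2$ gives
$$D(t,\bar\tau)+b-P(i=j)+P(i\in X)-V\le2\epsilon.$$
Player 2 does not affect the duration. Her deviation to $j^*$ and the best $\theta$ gives
$$M+V+P(i=j)-P(i=j^*)+P(j\notin Y)\le2\epsilon,$$
where $M=(3/2-\bar\tau)^+-(3/2-\bar\tau)\bar\theta\ge0$. Adding the two inequalities and using $j^*\in X$, we obtain
$$D(t,\bar\tau)+M+b+P(j\notin Y)\le4\epsilon.\tag{4.4}$$
Every element of $X$ other than $j^*$ lies outside $Y$. Hence
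$$\big|t-(2\bar\theta-1)-4\operatorname{sgn}(j^*)\nu(j^*)\big|\le16\epsilon.\tag{4.5}$$

Assume that $\epsilon\le1/200$. If $z(\mu)\le0.4$, then $M\le4\epsilon$ gives $\operatorname{sgn}(j^*)(2\bar\theta-1)\ge1-80\epsilon$. If instead $\epsilon\le1/(200k)$, then
$$\nu(j^*)\ge1-2kb-P(j\notin Y)\ge0.9.$$
In either case (4.5) yields $\operatorname{sgn}(j^*)\,t\ge1/2$. Thus $D(t,\bar\tau)\ge z(\mu)/4$, and (4.4) gives $z(\mu)\le16\epsilon<0.1$. Both claims follow. □

### 4.3 Optimality of the Rate

The players cannot learn the sign of $j^*$ quickly. If they start on the wrong side, they must later cross the barrier, and an empirical average crosses slowly.

**Theorem 4.3** *Let $c_0=10^{-6}$. For every $N\ge2$, every sufficiently large $m$ and every horizon-free rule, some game in $\mathcal G(N,m)$ has both of the following properties.*

*(i) With probability at least $1/3$, either $R_n\ge c_0$ for some $n\ge\sqrt m$, or $R_n\ge c_0/m$ for all $n\ge\sqrt m$.*

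*(ii) If $n_2\ge\sqrt m$ and $\mathbb ER_{n_2}\le c_0/m$, then*
$$\sum_{\sqrt m\le n\le n_2}\frac{\mathbb ER_n}{n}\ge c_0.$$

**Proof:** Use the normalized games of Section 4.2 with $k=\lfloor m/4\rfloor$. Any further players have zero rewards and no influence. Let $n_1=\lceil\sqrt m\rceil$, and consider guessing that $j^*>0$ exactly when $\tau(\mu_{n_1})<3/2$.

We claim that this guess is wrong with probability at least $1/3$ for some $X,Y$ with exactly one common element. Deciding whether two subsets of $\{1,\dots,k\}$ intersect requires $\Omega(k)$ bits of bounded-error randomized communication, even if they are promised to share at most one element (Razborov, 1992).

Suppose that the claim is false. Given two such subsets, fix a binary position and give each element a sign according to its digit in that position. If there is a common element, a majority vote over $O(\log k)$ simulations finds this digit with error probability at most $1/k$. Doing so for every position produces a candidate, which the two parties check directly. The protocol uses $O(\sqrt m\log^3m)=o(k)$ bits, a contradiction.

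Fix $X,Y$ as in the claim, and write $z_n=z(\mu_n)$. With probability at least $1/3$ we have $z_{n_1}\ge1/2$. Also $|z_{n+1}-z_n|\le1/n$. Therefore, if $z_{n_1}\ge1/2$ and $z_{n_2}<0.1$, then
$$\sum_{n=n_1}^{n_2}\frac{1\{0.1\le z_n\le0.4\}}n\ge0.2.\tag{4.6}$$
Part (i) follows from Lemma 4.2, according to whether or not $z_n$ ever falls below $0.1$ after stage $n_1$.

Under the assumption of (ii), Markov's inequality and Lemma 4.2(ii) give $z_{n_2}<0.1$ with probability at least $5/6$. So (4.6) holds with probability at least $1/6$. At each stage counted there, $R_n>1/4800$. This proves (ii). □

**Corollary 4.4** *Let $N\ge2$ and $f(n)=o(1/\mathcal L(n))$. No horizon-free rule satisfies $\mathbb ER_n\le f(n)$ for all $m$, all games in $\mathcal G(N,m)$ and all $n\ge\sqrt m$.*

**Proof:** Take $n_2=\lceil e^m\rceil$, so that $f(n_2)=o(1/m)$. Since $\log n_2\le\exp\exp(\log\sqrt m)$ for large $m$,
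$$\sum_{\sqrt m\le n\le n_2}\frac1{n\mathcal L(n)}\le S(\log n_2)-S(\log\sqrt m)+o(1)\le2+o(1).$$
The sum in Theorem 4.3(ii) would therefore tend to zero. □

Two points should be noted.

1. Theorem 4.3(i) rules out any sample-path rate that is independent of $m$ and valid from stage $\sqrt m$ on. If a rule achieves $R_n\to0$ almost surely in every game, then in some game its regret reaches the level $c_0$ at or after stage $\sqrt m$ with probability at least $1/3$.
2. The rule of Theorem 4.1 controls expected regret only. Rules with $R_n\to0$ on every sample path are given next.

## 5 Horizon-Free Bounds Polynomial in the Number of Stages

We now allow the bound to depend on the size of the game. Let $K(N,m,c)$ be the infimum of all $K$ for which some horizon-free rule satisfies
$$\mathbb ER_n\le Kn^{-c}\quad\text{for all }n\ge1\text{ and all games in }\mathcal G(N,m).\tag{5.1}$$
With a known horizon and $c\le1/2$, Proposition 3.2 gives a constant of order $m^N$.

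**Theorem 5.1** *Fix $0<c\le1/2$.*

*(i) $K(2,m,c)\le m^{O(1)}$.*

*(ii) For every fixed $N\ge3$ and all sufficiently large $m$,*
$$2^{2^{\Omega(m)}}\le K(N,m,c)\le2^{2^{m^{O(1)}}}.$$

*Both upper bounds are achieved by deterministic rules with $R_n\le K/\sqrt n$ at every stage.*

The upper bounds use three results of real algebraic geometry (Basu et al., 2006, Chapters 7, 14 and 16; see also Canny, 1993). Each concerns $s\ge2$ real polynomials of degree at most $e\ge2$ in $q$ variables. "Bounded" means at most $(se)^{q^{O(1)}}$, independently of the coefficients.

**(A)** The number of sign patterns that the polynomials realize is bounded.

**(B)** An existential formula in these polynomials is equivalent to a quantifier-free formula with a bounded number of polynomials of bounded degree.

**(C)** A compact set defined by weak inequalities in these polynomials has finitely many connected components. Any two points of one component are joined within it by a bounded number of simple arcs, each lying on an algebraic curve of bounded degree.

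### 5.1 Two Players

With two players, a finite message identifies the supports of an exact equilibrium. The players then never have to change their target.

**Proof of Theorem 5.1(i):** Consider pairs $(I,J)$ of nonempty subsets of $A_1$ and $A_2$. Call such a pair *feasible for player 1* if, for some $\sigma_2\in\Delta(J)$, every action in $I$ maximizes $\rho_1(\cdot,\sigma_2)$. Define feasibility for player 2 symmetrically, with a witness $\sigma_1\in\Delta(I)$. The supports of an equilibrium are feasible for both players. Conversely, if a pair is feasible for both, any two witnesses form an equilibrium.

Feasibility for player 1 is an existential formula with $O(m^2)$ polynomials of degree at most 4 in $\sigma_2$, $r_1$ and $\tau$. There are at most $4^m$ pairs. By (B), the whole list of feasible pairs is determined by the signs of $2^{m^{O(1)}}$ polynomials of degree $2^{m^{O(1)}}$ in at most $2m^2$ variables. By (A), only $2^{m^{O(1)}}$ lists can occur. Each player can therefore announce his list in $m^{O(1)}$ stages.

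The players select a pair that is feasible for both, and each fixes a witness. For $j=1,2,\dots$, they announce the witnesses to $\ell_1$-precision $2^{-j}$ and play the announced product distribution for $2^j$ stages. Relative to the exact equilibrium, round $j$ adds at most $m^{O(1)}j$ to the error in the counts. Hence $R_n\le m^{O(1)}\log^2(2n)/n$. □

### 5.2 The Lower Bound for Three Players

We construct a game whose low-regret distributions follow a zigzag with exponentially many turns. A tiny hidden number decides which end of the zigzag holds the accurate solutions. The zigzag comes from a deformed cube, as in Klee and Minty (1972) and Murty (1980), written with iterated tent maps as in Yarotsky (2017).

Let $d\ge4$ and $T(s)=|2s-1|$. On $[0,1]$, the iterate $T^d$ has slopes $\pm2^d$ and takes the values 1 and 0 alternately at the multiples of $2^{-d}$. The actions are as follows.

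- Player 1 chooses the duration $\tau\in\{1,2\}$.
- Player 2 chooses $v\in\{\pm1\}^3$ and a vector $u=(u_0,\dots,u_d)$ that is either zero or $d+1$ times a standard basis vector. Every point of $[0,1]^{d+1}$ is a mixture of these vectors.
- Player 3 chooses $w\in\{\pm1\}^3$ and an affine function $\varphi(u)$ from the list
$$0,\qquad u_0-1,\qquad\pm(2u_{l-1}-1)-u_l\quad(1\le l\le d).$$

No player has more than $16(d+1)$ actions. For parameters $x,y\in[-\frac12,\frac12]^3$ and $\kappa\in[-1,1]$, let
$$\begin{aligned}
r_1&=u_0\tau+v\cdot w-3\varphi(u)+\kappa,\\
r_2&=(3-2\tau)u_0-\textstyle\sum_{l=1}^d8^{-l}u_l-3\varphi(u)+v\cdot(w-x),\\
r_3&=3\varphi(u)-w\cdot(v-y).
\end{aligned}$$
Only $r_2$ depends on $x$, and only $r_3$ on $y$. Normalization divides regret by a factor $O(d)$. Put $t_0=x\cdot y+\kappa$, and define the *position* of $\mu$ as $s(\mu)=\min\{\bar u_0,1\}$.

**Lemma 5.2** *Let $\mu$ have regret at most $\epsilon$ before normalization.*

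*(i) $|\bar u_d-T^d(s(\mu))|\le16\cdot8^d\epsilon$.*

*(ii) If $\epsilon\le|t_0|/1000$, then $s(\mu)\ge3/4$ when $t_0>0$, and $s(\mu)\le1/4$ when $t_0<0$.*

**Proof:** Define
$$V=\operatorname{Cov}(u_0,\tau),\qquad W=\max_\varphi\varphi(\bar u)\ge0,\qquad Z=\mathbb E[3\varphi(u)-(v-y)\cdot(w-x)].$$
The mean of $r_1-u_0\tau$ is
$$t=t_0-Z+y\cdot(\bar w-x)+x\cdot(\bar v-y).\tag{5.2}$$
As in Lemma 4.2, the regret bound for player 1 gives
$$V\ge D(t,\bar\tau)-2\epsilon.\tag{5.3}$$

Players 2 and 3 do not affect the duration. No fixed deviation, pure or mixed, can therefore raise their mean reward by more than $2\epsilon$. Player 3 receives $Z-x\cdot(\bar v-y)$. Her best deviation yields at least $3W+\frac12\|\bar v-y\|_1-x\cdot(\bar v-y)$. Hence
$$Z':=Z-3W-\tfrac12\|\bar v-y\|_1+2\epsilon\ge0.\tag{5.4}$$

For $s\in[0,1]$, player 2 can choose $u$ with mean $(s,T(s),\dots,T^d(s))$. Every $\varphi$ is nonpositive at this point. Put
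$$H(s)=(3-2\bar\tau)s-\sum_{l=1}^d8^{-l}T^l(s),\qquad H_0=(3-2\bar\tau)\bar u_0-\sum_{l=1}^d8^{-l}\bar u_l.$$
Her actual mean reward is $H_0-2V-Z+y\cdot(\bar w-x)$. Deviating to the best $s$ and $v$ gives
$$\max_sH(s)-H_0+\tfrac12\|\bar w-x\|_1+2V+Z\le2\epsilon.\tag{5.5}$$

We next compare $H_0$ with $H(s_0)$, where $s_0=s(\mu)$. Let $e_l=\bar u_l-T^l(s_0)$, so that $0\le e_0\le W$. For $l\ge1$ we have $\bar u_l\ge T(\bar u_{l-1})-W$, and hence $e_l\ge-W-2|e_{l-1}|$. It follows that
$$e_l\ge|e_l|-2W-4|e_{l-1}|.$$
Summing with weights $8^{-l}$ gives $\sum_{l\ge1}8^{-l}e_l\ge\frac12 8^{-d}|e_d|-W$. Since $|3-2\bar\tau|\le1$,
$$H(s_0)-H_0\ge\tfrac12 8^{-d}|e_d|-2W.$$
Substituting this, (5.3) and (5.4) into (5.5), we obtain
$$\big[\max_sH(s)-H(s_0)\big]+\tfrac12 8^{-d}|e_d|+W+\tfrac12\|\bar w-x\|_1+\tfrac12\|\bar v-y\|_1+2D(t,\bar\tau)+Z'\le8\epsilon.\tag{5.6}$$
All terms on the left are nonnegative, so (i) follows.

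By (5.4) and (5.6), $|Z|\le26\epsilon$. Then (5.2) gives $|t-t_0|\le34\epsilon$. Under the assumption of (ii), the bound $D(t,\bar\tau)\le4\epsilon$ thus puts $\bar\tau$ within $0.01$ of 1 if $t_0>0$, and within $0.01$ of 2 if $t_0<0$. The sum in $H$ is $\frac13$-Lipschitz. So $H$ increases in the first case and decreases in the second, with slope at least $1/2$ in absolute value. By (5.6), $s_0$ is within $16\epsilon<1/4$ of the corresponding endpoint. □

An empirical frequency can fall only by dilution. Each descent of the zigzag therefore raises the stage number to a power.

**Lemma 5.3 (Slow passage)** *Let $0<\alpha\le1/2$ and $n_1^\alpha\ge100^d$. Suppose that, along some play, the unnormalized regret is at most $n^{-2\alpha}$ for all $n\in[n_1,n_2]$. If $|s(\mu_{n_2})-s(\mu_{n_1})|\ge1/4$, then*
$$\log n_2\ge(1+\alpha/2)^{2^{d-3}-1}\log n_1.$$

**Proof:** Let $q$ be a multiple of $2^{-d}$ between the initial and final positions, and let $n\ge n_1$ be the first stage at which the position reaches or passes $q$. Then $|s(\mu_n)-q|\le(d+1)/n$. Writing $\bar u_d(n)$ for the mean under $\mu_n$, Lemma 5.2(i) gives
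$$|\bar u_d(n)-T^d(q)|\le16\cdot8^dn^{-2\alpha}+2^d(d+1)/n\le n^{-\alpha}.$$
Suppose that a point with $T^d=1$ is reached at stage $n$, and the following zero at stage $n'$. Since $u_d\ge0$, its cumulative sum cannot decrease:
$$n/2\le n\,\bar u_d(n)\le n'\,\bar u_d(n')\le(n')^{1-\alpha}.$$
Thus $n'\ge n^{1+\alpha}/2\ge n^{1+\alpha/2}$. An interval of length $1/4$ contains at least $2^{d-3}-1$ disjoint pairs of this kind. □

**Lemma 5.4** *Let $K\ge1$ and $0<c\le1/2$. If $\mathbb ER_n\le Kn^{-c}$ for all $n$, then with probability at least $0.9$ we have $R_n\le CKn^{-c/3}$ for all $n$.*

**Proof:** In $[2^j,2^{j+1})$, choose at most $2\cdot2^{cj/3}$ checkpoints so that every stage is within $2^{j(1-c/3)}$ of one. By Markov's inequality, the regret exceeds $BK2^{-cj/3}$ at one of them with probability at most $2\cdot2^{-cj/3}/B$. For a large constant $B$, these probabilities sum to at most $0.1$. By Lemma 2.1(i), the regret at any stage of the block differs from that at its checkpoint by $O(2^{-cj/3})$. □

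**Proof of the lower bound in Theorem 5.1(ii):** Take $d=\lfloor m/16\rfloor-1$, adding players without influence if $N>3$. Suppose that (5.1) holds with $K\ge1$. Put
$$\alpha=c/12,\qquad n_1=\big\lceil(CK100^d)^{1/\alpha}\big\rceil.$$
By Lemma 5.4, in each game the unnormalized regret is at most $n^{-2\alpha}$ for all $n\ge n_1$, with probability at least $0.9$.

We use the following consequence of the discrepancy bound of Hatami et al. (2020). One party holds integers $a_1,a_2,a_3$ and the other holds integers $b_1,b_2$, all of absolute value at most $2^k$. Deciding whether $a_1b_1+a_2b_2\le a_3$, with error probability at most $1/3$, requires $\Omega(k)$ bits.

Take $k=n_1^2$, $\kappa=0$, and
$$x=2^{-k-2}(-a_1,-a_2,a_3+\tfrac12),\qquad y=2^{-k-2}(b_1,b_2,1).$$
The sign of $t_0$ answers the question, and $|t_0|\ge2^{-2k-5}$. Simulating $n_1$ stages costs $O(n_1\log m)=o(k)$ bits. So for some inputs, the guess "$t_0>0$ exactly when $s(\mu_{n_1})>1/2$" is wrong with probability greater than $1/3$.

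For these inputs there is a play on which the guess is wrong and the regret bound holds. Lemma 5.2(ii) applies at stage $n_2=\lceil2^{2k/\alpha}\rceil$, so the position has moved by at least $1/4$. Lemma 5.3 gives
$$3n_1^2/\alpha\ge\log n_2\ge(1+\alpha/2)^{2^{d-3}-1}.$$
Hence $\log n_1=\Omega(2^d)$. By the choice of $n_1$, also $\log K=\Omega(2^d)$. □

This proof hides $t_0$ in the distant digits of the rewards. Sampling noise hides it more effectively, and then pooling the players' information does not help.

**Proposition 5.5** *Consider the normalized game above with $x=y=0$. Suppose that all players know the game except for $\kappa$, and that their only information about $\kappa$ is an independent public $\pm1$ signal of mean $\kappa$ after each stage. For every $c>0$ there is a $d$ such that no strategy profile and finite $K$ satisfy $\mathbb ER_n\le Kn^{-c}$ for all $n$ and all $\kappa\in[-1,1]$.*

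**Proof:** We may assume $c\le1/2$. Choose $\alpha$ and $n_1$ as above, and let $\kappa=\pm1/n_1$. The two laws of the first $n_1$ signals are at total variation distance $O(n_1^{-1/2})$. So for one of the signs, the same guess is wrong with probability greater than $1/3$. Lemma 5.2(ii) now applies already at $n_2=\lceil n_1^{1/\alpha}\rceil$. Lemma 5.3 gives $2/\alpha\ge(1+\alpha/2)^{2^{d-3}-1}$, which fails once $d$ is large in terms of $c$. □

### 5.3 A Doubly Exponential Constant Suffices

The upper bound has two ingredients. We first choose nested connected sets of approximate equilibria, so that no barrier ever has to be crossed. This adapts the idea of essential components (Kinoshita, 1952). We then show that empirical counts can follow a path inside these sets.

**Proof of the upper bound in Theorem 5.1(ii):** Let $Q\ge4$ be an integer to be fixed below. For $k\ge0$ put $n_k=2^{Q^k}$ and $\delta_k=1/n_{k+1}$. Let $r^{(k)}$ be the rewards rounded down to multiples of $\delta_k$, and let $R^{(k)}$ be the corresponding regret. Define
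$$E_k=\{\sigma\in\Sigma:R^{(k)}(\sigma)\le4\delta_k\}.$$
By Lemma 2.1(i), within $\Sigma$,
$$\{R\le2\delta_k\}\subseteq E_k\subseteq\{R\le6\delta_k\}.$$
Hence $E_{k+1}\subseteq E_k$. Each $E_k$ is defined by $O(m)$ polynomial inequalities of degree at most $2N$ in at most $Nm$ variables.

*Step 1: nested components.* To each component of $E_k$, assign the fixed point index of the true game's Nash map on a small neighborhood of that component. The index is additive and homotopy invariant, and its total on $\Sigma$ is 1 (Granas and Dugundji, 2003).

Every game on the segment from $r$ to $r^{(k)}$ has all its equilibria in $E_k$. The indices can therefore be computed from $r^{(k)}$ alone. By additivity, $E_0$ has a component $F_0$ of nonzero index, and each component $F_k$ of nonzero index contains a component $F_{k+1}$ of $E_{k+1}$ of nonzero index. Choose $\sigma^k\in F_k$. These choices use only $r^{(0)},\dots,r^{(k)}$.

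*Step 2: paths.* By (C), $\sigma^k$ and $\sigma^{k+1}$ are joined in $F_k$ by $2^{m^{O(1)}}$ algebraic arcs of degree $2^{m^{O(1)}}$. Let $\mu(t)$ be the product distribution along this path. Its coordinates $\mu_a$ are polynomials of degree $N$ in $\sigma$.

Cut the arcs at their singular points, at the isolated zeros of each $\mu_a$, and at the isolated critical points of each $\mu_a$ and each ratio $\mu_a/\mu_b$. By Bézout's theorem this leaves at most $M=2^{m^{O(1)}}$ pieces, where $M$ depends only on $N$ and $m$. In the interior of a piece, each coordinate is either identically zero or positive and monotone, and all ratios of positive coordinates are monotone. Set $Q=4^{M|A|}$.

*Step 3: planned counts.* Along the path we define a continuous nondecreasing scale $h(t)$, starting at $n_k$. The vector $h(t)\mu(t)$ is the planned vector of counts. Actual counts cannot decrease, so we arrange that the planned counts decrease very little.

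On one piece, list the positive nonincreasing coordinates as $a_1,\dots,a_l$, in an order such that $\mu_{a_i}/\mu_{a_j}$ is nonincreasing whenever $i<j$. Such an order exists because all ratios are monotone. Traverse the piece in phases $i=1,\dots,l$.

Let $\beta_i$ be the value of $h\mu_{a_i}$ at the start of phase $i$. During that phase put $h=\beta_i/\mu_{a_i}$. End the phase as soon as $h\ge\beta_i^4$, or when the piece ends. After phase $l$, keep $h$ constant for the rest of the piece.

The planned count of $a_i$ is nondecreasing through phase $i$ and nonincreasing afterwards. Its total decrease on the piece is therefore at most $\beta_i$, and this decrease occurs only when $\beta_i\le h^{1/4}$. The planned counts of unlisted coordinates never decrease.

Since $\beta_i\le h$ at the start of phase $i$, each phase raises $h$ to at most its fourth power. There are at most $M|A|$ phases on the path, so $h\le n_k^Q=n_{k+1}$ throughout. At the end of the path, stay at $\sigma^{k+1}$ and raise $h$ to $n_{k+1}$. This completes epoch $k$.

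*Step 4: actual play.* The players first announce $r^{(0)}$, and they announce $r^{(k+1)}$ at the start of epoch $k$. They then follow the plan, playing profile $a$ once whenever the cumulative increase of $h\mu_a$ reaches a new integer.

During epoch $k$ we have $k\le Q^k\le\log_2h$. The announcements so far have taken $O(|A|Q^2\log h)$ stages. The total decrease of the planned counts is at most $(k+1)M|A|h^{1/4}$. Rounding and the initial scale contribute $O(|A|)$. So at every stage $n$, the actual counts are within $\ell_1$-distance $K_0\sqrt h$ of $h\mu(t)$, where $K_0=CM|A|Q^2$.

It follows that $n\le2K_0h$ and $\|\mu_n-\mu(t)\|_1\le2K_0/\sqrt h$. Since $R(\mu(t))\le6\delta_k\le6/h$,
$$R_n\le\frac{10K_0}{\sqrt h}\le\frac{10K_0\sqrt{2K_0}}{\sqrt n}.$$
Finally, $K_0\le2^{2^{m^{O(1)}}}$. □

## 6 Concluding Remarks

### 6.1 Arbitrary Opponents

The deterministic rules of Section 5 can be combined with the guarantees of Mannor and Shimkin (2008). Let a player follow the rule, extended arbitrarily off its path, until his own regret first exceeds $K/\sqrt n$. He then switches permanently to calibrated play, treating the others as a single opponent.

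In self-play the switch never occurs. Against arbitrary opponents, either he has no regret in the limit, or he uses calibrated play from some finite stage on. In both cases he attains the calibration envelope, and he has no regret against stationary opponents. No regret in self-play is thus compatible with their three desiderata for adaptive play.

### 6.2 Stochastic Games

All our lower bounds use durations in $\{1,2\}$, chosen by player 1. Each of these games is a stochastic game with two states: a decision state, and a delay state with no choices or rewards. The bounds therefore apply to self-play regret against stationary deviations, in the sense of Mannor and Shimkin (2003), even when a single player controls the transitions.

They differ in kind from the PPAD-hardness results for stationary equilibria of Daskalakis et al. (2023) and Jin et al. (2023), since they hold for players with unlimited computing power.

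### 6.3 Conclusion

Uncoupled players can always eliminate regret in self-play when stage durations vary. They cannot do so at a polynomial rate, with logarithmic dependence on the number of actions, unless the horizon is known. With three or more players, even polynomial dependence on the number of actions is impossible.

Several questions remain. Our rules use actions as messages, and we make no claim that they are computationally efficient. It would be of interest to attain the rate of Theorem 4.1 by a natural adaptive procedure. We have not determined the best exponent in Proposition 3.2, or the exact power of $m$ in the double exponential. Finally, the case in which players observe only their own rewards and the stage durations is open.
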